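\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}\newcommand{\R}{\mathbb{R}}\newcommand{\1}{\mathbf{1}}
\newcommand{\Ec}{\mathcal{E}}\newcommand{\Uc}{\mathcal{U}}\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Fc}{\mathcal{F}}\newcommand{\Rc}{\mathcal{R}}
\DeclareMathOperator{\sym}{sym}\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\re}{Re}\DeclareMathOperator{\im}{Im}

\title{Passivity Determines the Worst-Case Network Dependence of\\
Distributed Two-Time-Scale Stochastic Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In distributed two-time-scale stochastic approximation, the agents average a fast
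iterate over one graph and a slow iterate over another. We show that using two graphs
can destabilize the linear method, even when all agents are identical and stable, and
we determine the size of this effect. It is governed by the shortage of passivity $\nu$
of a Schur complement of the system matrix, which is given by a linear matrix inequality.
Consider $N$ agents, possibly time-varying networks with mixing time $\tau$, and the slow
step size $\beta_0/k$. In the worst case the mean square error peaks at $\tau^{p+o(1)}$,
where $p=2\beta_0\max\{\nu,0\}$, and the rate $1/(Nk)$ is reached after order
$N\tau^2+\tau^{1+p/(q-1)+o(1)}$ iterations, where $q$ is the centralized forgetting
exponent. For small constant step sizes and fixed graphs we find the exact region of
spectral gaps that guarantees stability, for both directed and undirected graphs.
\end{abstract}

\section{Introduction}
Two-time-scale stochastic approximation ({\sf SA}) solves a pair of coupled equations
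from noisy observations, using a much smaller step size for one unknown than for the
other \cite{Borkar}. Doan and Romberg \cite{DR} proposed a distributed version in which
each unknown has its own communication graph. They bounded its mean square error by
$\mathcal O(k^{-2/3})$. The constant in their bound is at least $\exp(c\sqrt\tau)$, where
$\tau$ is the inverse of the smaller spectral gap. In this paper we ask how the
performance of their method really depends on the network, and how slow each graph can be.

The centralized linear method is well understood. Its slow iterate has mean square error
of the order of its own step size, asymptotically \cite{KT} and in finite time
\cite{Kaledin,Haque}. Distributed variants appear in off-policy evaluation \cite{Chen}
and in bilevel optimization, where \cite{Sparkle} allows one graph per variable and, with
tuned step sizes, obtains transient times that are polynomials of fixed degree in $\tau$.
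For distributed stochastic gradient descent the transient time is of order $N\tau^2$
\cite{Pu}. One might therefore expect a universal polynomial in place of
$\exp(c\sqrt\tau)$. We show that there is none.

The closest earlier work concerns reaction--diffusion systems in which each species moves
on its own graph. Such systems can have Turing instabilities. These have been studied by
perturbation and mean-field arguments \cite{Asllani,Kouvaris}, and explicitly for
commuting Laplacians \cite{Ritchie}. Diagonal Lyapunov inequalities are known to be
sufficient for ruling them out \cite{SAS,Shafi}, and our Lemma~\ref{lem:dis} is a
two-time-scale version of that argument. Our main work is in the converse direction.

\textbf{Main Contribution.}
We prove upper and lower finite-time bounds for the method of \cite{DR} that match up to
arbitrarily small changes in the exponents (Theorems~\ref{thm:up} and~\ref{thm:low}). The
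overshoot and the transient time are polynomial in $\tau$. Their degrees are set by a
passivity index and can be arbitrarily large. These degrees are attained by time-varying
undirected graphs, and fixed graphs attain the overshoot degree up to an additive $2$. For
constant step sizes and fixed graphs we give the exact worst-case growth rate as a function
of the two spectral gaps (Theorem~\ref{thm:const}). The results separate two standard
reinforcement learning methods. Distributed {\sf GTD} has transient time $\mathcal O(N\tau^2)$,
while the worst case for the mean dynamics of {\sf TDC} exceeds $\tau^{13}$ on a textbook
two-state problem.

\section{Distributed linear two-time-scale stochastic approximation}
There are $N\ge2$ nodes. They share a real matrix $A$, and node $i$ has a vector $b^i$, where
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\qquad
b^i=\begin{bmatrix}b^i_1\\b^i_2\end{bmatrix}\in\R^{d_1}\times\R^{d_2}.
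\]
The nodes seek the solution $z^*=(x^*,y^*)$ of $Az^*=\frac1N\sum_ib^i$. Node $i$ starts
from $z^i_1=0$ and updates $z^i_k=(x^i_k,y^i_k)$ by
\begin{equation}\label{alg}
\begin{aligned}
x^i_{k+1}&=\textstyle\sum_j[W_k]_{ij}x^j_k-\alpha_k(A_{11}x^i_k+A_{12}y^i_k-b^i_1+\xi^i_k),\\
y^i_{k+1}&=\textstyle\sum_j[V_k]_{ij}y^j_k-\beta_k(A_{21}x^i_k+A_{22}y^i_k-b^i_2+\psi^i_k).
\end{aligned}
\end{equation}
This is the method of \cite{DR}, with weights that may depend on time. We measure its error by
\[
\Ec_k=\frac1N\sum_{i=1}^N\E\|y^i_k-y^*\|^2 .
\]

\subsection{Motivating applications}
In policy evaluation with linear features, let $C_\phi\succ0$ be the second moment matrix
of the features, and let $B_\phi$ be the mean matrix of temporal difference ({\sf TD})
learning, assumed invertible. Off-policy, $B_\phi$ can have an eigenvalue with negative
real part, and then {\sf TD} diverges. The two remedies proposed in \cite{Sutton} have mean matrices
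\[
A_{\sf GTD}=\begin{bmatrix}C_\phi&B_\phi\\-B_\phi^T&0\end{bmatrix},\qquad
A_{\sf TDC}=\begin{bmatrix}C_\phi&B_\phi\\C_\phi-B_\phi^T&B_\phi\end{bmatrix}.
\]
The first is called {\sf GTD2} in \cite{Sutton} and is the motivating example of \cite{DR}.
Both have the Schur complement $B_\phi^TC_\phi^{-1}B_\phi$, so their centralized slow
dynamics agree. On two graphs they behave very differently.

\subsection{Assumptions and notation}
Let $J=\1\1^T/N$ and $\sym H=(H+H^*)/2$. We write $\|\cdot\|$ for the Euclidean or
Frobenius norm and $\|\cdot\|_2$ for the spectral norm. A scalar added to a matrix stands for
a multiple of $I$. Define
\[
\Delta(\omega)=A_{22}-A_{21}(A_{11}+\omega)^{-1}A_{12},\qquad\Delta=\Delta(0),
\]
and fix $R>0$ and $\eta\in(0,1/2)$.

\begin{assump}\label{as1}
All eigenvalues of $A_{11}$ and $\Delta$ have positive real parts. The smallest real part of
an eigenvalue of $\Delta$ is denoted by $\mu$.
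\end{assump}
\begin{assump}
$\|b^i\|\le R$ for all $i$.
\end{assump}
\begin{assump}\label{as3}
$W_k$ and $V_k$ are deterministic and doubly stochastic, with diagonal entries at least
$\eta$. For some $\tau\ge2$ and all $k$, $\|V_k-J\|_2\le1-1/\tau$.
\end{assump}
\begin{assump}\label{as4}
Given the past $\Fc_k$, the vectors $\zeta^i_k=(\xi^i_k,\psi^i_k)$ have zero mean, are
uncorrelated across nodes, and satisfy $\E[\|\zeta^i_k\|^2\mid\Fc_k]\le R^2(1+\|z^i_k-z^*\|^2)$.
\end{assump}

We assume no connectivity of $W_k$. In our finite-time lower bounds, however, both
$\|W_k-J\|_2$ and $\|V_k-J\|_2$ are at most $1-1/\tau$, so $\tau$ corresponds to
$1/(1-\sigma)$ in \cite{DR}. That paper requires only a positive diagonal. Some uniform
condition is needed for a polynomial bound: if $d_1=1$, $A_{12}=0$, and $W$ has the eigenvalue
$-(1-1/\tau)$, then one mode is multiplied in modulus by $1-1/\tau+\alpha_kA_{11}$ at step $k$.

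We call the noise \emph{nondegenerate} if the conditional covariance of each $\zeta^i_k$ is
at least $c_0(1+\|z^i_k-z^*\|^2)I$ for a fixed $c_0>0$. Independent random signs scaled by
$R[(1+\|z^i_k-z^*\|^2)/(d_1+d_2)]^{1/2}$ are an example.

For $r\ge0$ put $A_{r,\lambda}=A+\diag(rI,\lambda I)$. The central quantity of this paper is
\begin{equation}\label{nu}
\nu(r)=\inf\big\{\lambda\in\R:\ \sym\big(\diag(P,Q)A_{r,\lambda}\big)\succ0
\text{ for some real }P,Q\succ0\big\},\qquad\nu=\nu(0).
\end{equation}
Fix $P_0\succ0$ with $\sym(P_0A_{11})\succ0$. The pair $(P_0,I)$ is feasible in \eqref{nu}
for large $\lambda$, and feasibility is preserved when $\lambda$ increases. Testing the
inequality on $(-(A_{11}+\omega)^{-1}A_{12}y,\,y)$, for an eigenvector $y$ of $\Delta(\omega)$, gives
\begin{equation}\label{test}
\nu(r)\ge-\re\kappa\quad\text{for every eigenvalue $\kappa$ of $\Delta(\omega)$ with }\re\omega\ge r .
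\end{equation}
So $\nu(r)$ is finite. By the Kalman--Yakubovich--Popov lemma \cite{Rantzer}, $\lambda>\nu$
exactly when one matrix $Q\succ0$ satisfies $\sym(Q(\Delta(\omega)+\lambda))\succ0$ for all
$\omega\in i\R\cup\{\infty\}$. Thus $\nu$ is the shortage of passivity of $\Delta(\cdot)$ in
the best inner product. The proofs do not use this interpretation.

For fixed undirected graphs we need a second index,
\begin{equation}\label{nus}
\nu_{\rm s}(r)=\sup\left\{\re\lambda:\
\begin{array}{l}\lambda\in\mathbb C,\text{ and for some Hermitian }\Sigma\succeq0,\ \Sigma\ne0,\text{ both diagonal}\\
\text{blocks of }A_{r,\lambda}\Sigma\text{ are Hermitian negative semidefinite}\end{array}\right\}.
\end{equation}
The set is nonempty, because $A_{r,\lambda}$ is singular for some $\lambda$. Taking the trace
of $A_{r,\lambda}\Sigma$ against $\diag(P,Q)$ shows that $\nu_{\rm s}(r)\le\nu(r)$.

Finally, $X_k$ and $Y_k$ are the matrices with rows $(x_k^i)^T$ and $(y_k^i)^T$, and
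$Z_k=[X_k\ Y_k]$. A bar denotes the average over nodes, and a hat denotes multiplication by $I-J$.
We write $\langle X,X'\rangle_P=\tr(XPX'^*)$, with norm $\|\cdot\|_P$.

\section{Finite-time bounds of distributed linear two-time-scale {\sf SA}}
We use step sizes that do not depend on the network,
\begin{equation}\label{steps}
\alpha_k=\frac{\alpha_0}{k^a},\qquad\beta_k=\frac{\beta_0}{k},\qquad
\tfrac12<a<1,\quad\alpha_0>0,\quad\beta_0>1/\mu .
\end{equation}
The choice in \cite{DR} is $a=2/3$. Set
\[
p=2\beta_0\max\{\nu,0\},\qquad q=2\beta_0\mu>2 .
\]
Constants $c,C,k_0,N_0$ may depend on $A,R,\eta,c_0$, the parameters in \eqref{steps}, and
the parameters $\varepsilon,m,r,s$ below. They never depend on $k$, $N$, $\tau$, or the weights.

\begin{thm}\label{thm:up}
Let Assumptions~\ref{as1}--\ref{as4} and \eqref{steps} hold, and let $0<\varepsilon<q-2$ and
$m\ge q$. Then $\Ec_k\le Ck^{p+\varepsilon}$ for $k\le\tau$, and for $k>\tau$
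\begin{equation}\label{upper}
\Ec_k\le C\left[\frac1{Nk}+\frac{\tau^2}{k^2}
+\frac{\tau^{p+\varepsilon}}{Nk}\Big(\frac\tau k\Big)^{q-1-\varepsilon}
+\tau^{p+\varepsilon}\Big(\frac\tau k\Big)^m\right].
\end{equation}
\end{thm}

For large $m$, the last term is smaller than the second once $k\ge\tau^{1+\varepsilon}$.
All the other terms are needed, for every matrix $A$.

\begin{thm}\label{thm:low}
Let $A$ satisfy Assumption~\ref{as1}, use \eqref{steps}, and fix $\varepsilon>0$. The following
hold for all $\tau\ge2$ and $k\ge2$, within Assumptions~2--\ref{as4}.
\begin{enumerate}
\item[(i)] For every $N\ge2$, some instance with symmetric weights has
$\Ec_k\ge c\,(\frac1{Nk}+\min\{1,\tau/k\}^2)$.
\item[(ii)] Let $b^i=0$ for all $i$, and let the noise be nondegenerate. Then
\begin{equation}\label{lower}
\Ec_k\ge ck^{\tilde p-\varepsilon}\ \text{ if }k\le\tau,\qquad
\Ec_k\ge c\,\frac{\tau^{\tilde p-\varepsilon}}{Nk}\Big(\frac\tau k\Big)^{q-1+\varepsilon}\ \text{ if }k>\tau,
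\end{equation}
in each of the following cases in which $\tilde p>0$:
\begin{enumerate}
\item[(a)] $\tilde p=p$, $N\ge N_0$, and suitable symmetric time-varying weights;
\item[(b)] $\tilde p=p-2$, $N\ge N_0\tau$, and suitable fixed weights;
\item[(c)] $\tilde p=-2\beta_0\min\re\operatorname{eig}(A_{22})$, $N\ge2$, $W=(I+J)/2$, and $V=I-(I-J)/\tau$.
\end{enumerate}
\end{enumerate}
\end{thm}

Comparing each term with $1/(Nk)$ gives the transient time.

\begin{cor}
For every $\varepsilon>0$ we have $\Ec_k\le C/(Nk)$ whenever
$k\ge N\tau^2+\tau^{1+p/(q-1)+\varepsilon}$. Conversely, let $N\ge N_0$ and $k\to\infty$, with
$k=o(N\tau^2)$ or $k\le\tau^{1+p/(q-1)-\varepsilon}$. Then the worst-case value of $Nk\,\Ec_k$
tends to infinity.
\end{cor}

With constant step sizes $\alpha,\beta$ the instability does not end. For $r,s\ge0$, consider
all $N\ge2$ and all fixed doubly stochastic $W,V$ with diagonal entries at least $\eta$ and
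\[
\|W-J\|_2\le1-r\alpha,\qquad\|V-J\|_2\le1-s\beta .
\]
Let $\varrho$ be the supremum, over these networks, of the spectral radius of the linear map
$\hat Z_k\mapsto\hat Z_{k+1}$ given by \eqref{alg} with $b^i=0$ and no noise. Let
$\varrho_{\rm s}$ be the supremum over symmetric $W,V$ only.

\begin{thm}\label{thm:const}
Under Assumption~\ref{as1}, as $\alpha\to0$ and $\beta/\alpha\to0$,
\[
\varrho=1+\big(\nu(r)-s+o(1)\big)\beta,\qquad
\varrho_{\rm s}=1+\big(\nu_{\rm s}(r)-s+o(1)\big)\beta .
\]
\end{thm}

The average $\bar z_k$ follows the centralized recursion, which is stable in this limit. So
the noise-free method is stable on all such networks if $s>\nu(r)$, and unstable on one of them
if $s<\nu(r)$. For undirected graphs the boundary is $s=\nu_{\rm s}(r)$.

\begin{remark}[{\sf GTD} and {\sf TDC}]
For {\sf GTD}, $P=Q=I$ is feasible in \eqref{nu} for all $\lambda>0$. Hence $p=0$ and the
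transient time is of order $N\tau^2$. For {\sf TDC} we have $A_{22}=B_\phi$, so case (c) applies
whenever $B_\phi$ has an eigenvalue with negative real part. Averaging $x$ damps the correction
term on the disagreement modes, much as the regularizer of \cite{TDRC} does at a single node.
In the example of \cite{TVR}, two uniformly sampled states have features $1$ and $2$, and both
lead to the second state. With discount $0.9$ we get $C_\phi=2.5$, $B_\phi=-0.2$, and $\mu=0.016$.
Then $\tilde p/q=12.5$. With nondegenerate noise and the fixed weights of case (c), the transient
time exceeds $\tau^{13.5}$ for large $\tau$, for every choice in \eqref{steps}.
\end{remark}

\begin{remark}[Problems that need two time scales]
If $(P,Q)$ is feasible in \eqref{nu} with $r=0$, then $\diag(P/t,Q)$ is a Lyapunov matrix for
$\diag(tI,I)A_{0,\lambda}$ for every $t>0$. So if $\diag(tI,I)A$ has an eigenvalue with negative
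real part for even one step-size ratio $t$, then $\nu>0$, and some pair of graphs destabilizes the
method however small $\beta/\alpha$ is. One graph cannot do this. If $W=V$, the eigenvalues of
the recursion are $w-\kappa$, where $|w-\eta|\le1-\eta$ and $\kappa$ is an eigenvalue of
$\diag(\alpha I,\beta I)A$. For small $\alpha$ and $\beta/\alpha$ we have $|\eta-\kappa|<\eta$, so $|w-\kappa|<1$.
\end{remark}

\section{Convergence analysis}
We first prove one-step inequalities for the disagreement and for the average, and deduce
Theorem~\ref{thm:up}. We then turn infeasibility in \eqref{nu} into a pair of graphs, which
leads to Theorems~\ref{thm:low} and~\ref{thm:const}. We write $\gamma_k=\beta_k/\alpha_k$, which
decreases to zero, and we use two standard facts. First,
$\prod_{j=t}^{k-1}(1+\theta/j)$ is within constant factors of $(k/t)^\theta$ for $t>2|\theta|$.
Second, if a real matrix $H$ has no eigenvalue on $i\R$, then $\sym(QH)\succ0$ for some
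symmetric $Q$. This $Q$ is positive definite if all eigenvalues of $H$ have positive real part,
and has a negative eigenvalue otherwise.

The weight $\beta/\alpha$ in the first lemma follows \cite{DR}.

\begin{lemma}\label{lem:dis}
Fix $r,s\ge0$, $\lambda>\nu(r)$, and $P,Q$ as in \eqref{nu}. Put $\gamma=\beta/\alpha$ and
$\Uc_\gamma(Z)=\|Y\|_Q^2+\gamma\|X\|_P^2$. Let $W,V$ be as in the definition of $\varrho$,
let $\1^TZ=0$, and for arbitrary $F=[F_1\ F_2]$ set
\[
X^+=WX-\alpha(XA_{11}^T+YA_{12}^T+F_1),\qquad Y^+=VY-\beta(XA_{21}^T+YA_{22}^T+F_2).
\]
If $\alpha$ and $\gamma$ are small enough, then
$\Uc_\gamma(Z^+)\le(1+2(\lambda-s)\beta)\,\Uc_\gamma(Z)-c\beta\|Z\|^2+C\beta\|F\|^2$.
\end{lemma}

\begin{proof}
Let $\delta=\|X\|_P^2-\|WX\|_P^2$. Write $W=\eta I+(1-\eta)W'$, where $W'$ is doubly
stochastic and hence a contraction. Then
\[
\delta\ge\eta(1-\eta)\|X-W'X\|_P^2\ge\eta\|X-WX\|_P^2 .
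\]
Also $\delta\ge(2r\alpha-r^2\alpha^2)\|X\|_P^2$. For any $E$ we have
$2\alpha\langle X-WX,E\rangle_P\le\sqrt\alpha\,\delta+\alpha^{3/2}\|E\|_P^2/\eta$.
Expanding the square gives
\begin{equation}\label{oneblock}
\|WX-\alpha E\|_P^2\le\|X\|_P^2-2\alpha\langle X,E+rX\rangle_P+C\alpha^{3/2}(\|X\|^2+\|E\|^2).
\end{equation}
For $r=0$ this holds for every $X$ and every fixed $P\succ0$. Multiply \eqref{oneblock} by $\gamma$ and add
its analogue for $Y$. With $D=\diag(P,Q)$ we get
\[
\Uc_\gamma(Z^+)\le\Uc_\gamma(Z)+2(\lambda-s)\beta\|Y\|_Q^2
-2\beta\langle Z,ZA_{r,\lambda}^T+F\rangle_D+C\beta\sqrt\alpha\,(\|Z\|^2+\|F\|^2).
\]
By \eqref{nu}, $\langle Z,ZA_{r,\lambda}^T\rangle_D\ge c\|Z\|^2$. Young's inequality handles $F$.
Replacing $\|Y\|_Q^2$ by $\Uc_\gamma(Z)$ costs $C\beta\gamma\|X\|^2$, which is absorbed for small $\gamma$.
\end{proof}

The average obeys the centralized recursion. We treat it with a decoupling change of
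variables, in the spirit of \cite{KT}. We allow an indefinite form so that the same inequality
also gives lower bounds.

\begin{lemma}\label{lem:mean}
Let $Q_0$ be symmetric with $\sym(Q_0(\Delta-\mu'))\succ0$, and let $G=A_{21}A_{11}^{-1}$.
Write $\bar z_k-z^*=(x_k,y_k)$, $u_k=y_k-\gamma_kGx_k$, and
$\Mc_k=u_k^TQ_0u_k+\gamma_k^2x_k^TP_0x_k$. For $k\ge k_0$,
\[
\E[\Mc_{k+1}\mid\Fc_k]\le(1-2\mu'\beta_k)\Mc_k-c\beta_k\gamma_k\|\bar z_k-z^*\|^2
+C\beta_k^2\,\E[\|\bar\zeta_k\|^2\mid\Fc_k].
\]
\end{lemma}

\begin{proof}
Averaging \eqref{alg} gives $x_{k+1}=x_k-\alpha_k(A_{11}x_k+A_{12}y_k+\bar\xi_k)$ and
\[
u_{k+1}=(I-\beta_k\Delta)u_k-\beta_k\gamma_k\Delta Gx_k+(\gamma_k-\gamma_{k+1})Gx_{k+1}
-\beta_k(\bar\psi_k-G\bar\xi_k),
\]
where $0\le\gamma_k-\gamma_{k+1}\le C\beta_k\gamma_k$. The noise is centered and enters
$u_{k+1}$ and $\gamma_{k+1}x_{k+1}$ with coefficients $\mathcal O(\beta_k)$. This accounts for the
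last term. Without noise,
\begin{align*}
u_{k+1}^TQ_0u_{k+1}&\le(1-2\mu'\beta_k)u_k^TQ_0u_k-c\beta_k\|u_k\|^2+C\beta_k\gamma_k^2\|x_k\|^2,\\
\gamma_{k+1}^2x_{k+1}^TP_0x_{k+1}&\le\gamma_k^2x_k^TP_0x_k-c\beta_k\gamma_k\|x_k\|^2+C\beta_k\gamma_k\|y_k\|^2 .
\end{align*}
Add these, and use $\|y_k\|^2\le2\|u_k\|^2+C\gamma_k^2\|x_k\|^2$ and $\gamma_k\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:up}]
Let $p'=p+\varepsilon$, $q'=q-\varepsilon$, and $L=(p'+m)/2$. Second moments up to any fixed
time $k_0$ are bounded by a constant, so we may assume $k\ge k_0$. We use Lemma~\ref{lem:dis}
with $r=0$ and $2\beta_0\lambda=p'$, taking $s=0$ for $k<L\tau$ and $s=L/\beta_0$ for $k\ge L\tau$.
We use Lemma~\ref{lem:mean} with $2\beta_0\mu'=q'$, so that $Q_0\succ0$. Define
\[
D_k=\tfrac1N\E\,\Uc_{\gamma_k}(\hat Z_k),\quad M_k=\E\Mc_k,\quad
\hat e_k=\tfrac1N\E\|\hat Z_k\|^2,\quad\bar e_k=\E\|\bar z_k-z^*\|^2 .
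\]
By Assumption~\ref{as4}, the noise adds at most $C\alpha_k\beta_k(1+\hat e_k+\bar e_k)$ to $D_{k+1}$, and
$\E\|\bar\zeta_k\|^2\le R^2(1+\hat e_k+\bar e_k)/N$. Let $\theta_k=p'$ for $k<L\tau$ and
$\theta_k=-m$ otherwise. The two lemmas give
\begin{align}
D_{k+1}&\le(1+\theta_k/k)D_k-c\beta_k\hat e_k+C\beta_k+C\alpha_k\beta_k\bar e_k,\label{D}\\
M_{k+1}&\le(1-q'/k)M_k-c\beta_k\gamma_k\bar e_k+C\beta_k^2(1+\hat e_k)/N.\label{M}
\end{align}
Since $a>1/2$, we have $\alpha_k=o(\gamma_k)$. Adding \eqref{D} and \eqref{M} therefore yields
\begin{equation}\label{S}
D_{k+1}+M_{k+1}\le(1+\theta_k/k)D_k+(1-q'/k)M_k+C/k .
\end{equation}
Hence $\Ec_k\le C(D_k+M_k)\le Ck^{p'}$ for all $k$. This proves the theorem when $k$ is at most a
constant multiple of $\tau$.

Next let $\tilde M_k=M_k+\Lambda\beta_kD_k/N$, with $\Lambda$ so large that the term $-c\beta_k\hat e_k$
in \eqref{D} cancels the $\hat e_k$ term in \eqref{M}. Then
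\[
\tilde M_{k+1}\le(1-q'/k)\tilde M_k+\frac C{Nk^2}\times
\begin{cases}k^{p'},&k<L\tau,\\1,&k\ge L\tau.\end{cases}
\]
Summing this recursion gives, for $k>\tau$,
\[
\E\|\bar y_k-y^*\|^2\le CM_k\le Cf_k,\qquad f_k=k^{-q'}+\frac{1+\tau^{p'}(\tau/k)^{q'-1}}{Nk}.
\]
For $k\ge L\tau$, the right side of \eqref{S} is at most $(1-m/k)(D_k+M_k)+C(1+f_k)/k$.
As $m>q'$, we obtain $\Ec_k\le Ch_k$, where
\[
h_k=k^{p'}\ \text{ for }k\le\tau,\qquad h_k=1+f_k+\tau^{p'}(\tau/k)^m\ \text{ for }k>\tau .
\]
Note that $h_{k+1}\ge(1-C/k)h_k$.

It remains to gain a factor $(\tau/k)^2$ in the disagreement. By \eqref{oneblock} with $r=0$ and $P=P_0$,
the quantity $v_k=\E\|X_k-\1(x^*)^T\|_{P_0}^2/N$ satisfies
$v_{k+1}\le(1-c\alpha_k)v_k+C\alpha_kh_k$. Since $1/k=o(\alpha_k)$, induction gives $v_k\le Ch_k$.
Thus $w_k=(\E\|\hat Y_k\|^2/N)^{1/2}$ satisfies
\[
w_{k+1}\le(1-1/\tau)w_k+C\sqrt{h_k}/k .
\]
Once $k$ exceeds a large multiple of $\tau$, consecutive terms of $(\tau/k)\sqrt{h_k}$ have ratio at least
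$1-1/(2\tau)$. Induction then gives $w_k^2\le C(\tau/k)^2h_k$. So
$\Ec_k\le Cf_k+C(\tau/k)^2h_k$, which implies \eqref{upper} because $q'>2$.
\end{proof}

We turn to the lower bounds. The next lemma produces destabilizing matrices that need not come
from graphs. It starts from the theorem of alternatives of \cite{BBP}. It also follows the principle
from robust control that scaling tests become exact for noncommuting or time-varying
perturbations \cite{BFKT,Shamma}.

\begin{lemma}\label{lem:alg}
Let $r\ge0$ and $\varepsilon>0$. There are $n\ge2$, real $n\times n$ matrices $S_1,S_2$ with
$\sym S_l\succ0$, a number $\lambda$, and matrices $X$ and $Y\ne0$ such that
\begin{equation}\label{eig}
[S_1X\ \ S_2Y]+[X\ \ Y]A_{r,\lambda}^T=0 .
\end{equation}
We can require either (a) that $\lambda,X,Y$ are real and $|\lambda-\nu(r)|<\varepsilon$,
or (b) that $S_1,S_2$ are symmetric and $\re\lambda>\nu_{\rm s}(r)-\varepsilon$.
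\end{lemma}

\begin{proof}
For (a), take $\lambda=\nu(r)-\varepsilon/2$. The convex cone
$\{\sym(\diag(P,Q)A_{r,\lambda}):P,Q\succ0\}$ does not meet the open cone of positive definite matrices.
Separating them gives a nonzero $\Sigma\succeq0$ such that both diagonal blocks of
$\sym(A_{r,\lambda}\Sigma)$ are negative semidefinite. For (b), take $\lambda,\Sigma$ as in \eqref{nus},
with $\re\lambda>\nu_{\rm s}(r)-\varepsilon/2$.

Factor $\Sigma^T=[X_1\ X_2]^*[X_1\ X_2]$ with a square factor, and put $[E_1\ E_2]=-[X_1\ X_2]A_{r,\lambda}^T$.
Then $\sym(X_l^*E_l)\succeq0$, so $\|(X_l-E_l)v\|\le\|(X_l+E_l)v\|$ for all $v$. Hence some
contraction $T_l$ satisfies $T_l(X_l+E_l)=X_l-E_l$. In case (b) the matrix $(X_l+E_l)^*(X_l-E_l)$ is Hermitian.
We may then take $T_l$ Hermitian, by Krein's theorem that a symmetric contraction defined on a
subspace extends to a Hermitian contraction of the whole space \cite{Krein}.

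Consider the square linear system
\[
[(I-\rho T_1)F_1\ \ (I-\rho T_2)F_2]+[(I+\rho T_1)F_1\ \ (I+\rho T_2)F_2]A_{r,\lambda}^T=0
\]
in $(F_1,F_2)$. At $\rho=1$ it has the nonzero solution $F_l=(X_l+E_l)/2$. Its determinant at $\rho=1$ is
a polynomial in $\lambda$ with no real root above $\nu(r)$. Indeed, for such a $\lambda$, pair the system with
$[(I+T_1)F_1\ \ (I+T_2)F_2]$ in the inner product of $\diag(P,Q)$. The first bracket contributes a
nonnegative real part. So \eqref{nu} forces $(I+T_l)F_l=0$, and then $F_l=0$.

By Hurwitz's theorem, for $\rho<1$ near $1$ the determinant has a root within $\varepsilon/2$ of $\lambda$.
At this root, \eqref{eig} has a nonzero solution with $S_l=(I-\rho T_l)(I+\rho T_l)^{-1}$. These matrices have
$\sym S_l\succ0$ and are Hermitian in case (b). If $Y=0$, pairing the first block of \eqref{eig} with $X$ in
$\langle\cdot,\cdot\rangle_{P_0}$ gives $X=0$. So $Y\ne0$.

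In case (a), move $i\im\lambda$ from $\lambda$ into $S_2$. Finally, replace $S_l$ by
$\left[\begin{smallmatrix}\re S_l&-\im S_l\\\im S_l&\re S_l\end{smallmatrix}\right]$. Replace $X$ by
$\left[\begin{smallmatrix}\re X\\\im X\end{smallmatrix}\right]$ in case (a) and by
$\left[\begin{smallmatrix}X\\-iX\end{smallmatrix}\right]$ in case (b), and do the same for $Y$.
\end{proof}

Mixing weights must be nonnegative, a constraint that is dropped in worst-case analyses such as
\cite{CH}. The next lemma restores it. It is a finite analogue of second quantization, which
turns contractions into Markov operators \cite{Nelson}.

\begin{lemma}\label{lem:emb}
Let $\mathcal S$ be a compact set of real $n\times n$ matrices with $\sym S\succ0$, where $n\ge2$. There are
$N_0$ and $U\in\R^{N_0\times n}$, with $\1^TU=0$ and $U^TU=(N_0/n)I$, that have the following property.
For every $S\in\mathcal S$ there is a matrix $L(S)$ with zero row and column sums and off-diagonal entries in
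$[-C,-c]$, such that $L(S)U=US$. If $S$ is symmetric, so is $L(S)$.
\end{lemma}

\begin{proof}
Choose $K$ and $\rho\in(0,1)$ such that $T=I-S/K$ has $\|T\|_2\le\rho$ for all $S\in\mathcal S$.
Replacing the singular values of $T/\rho$ by random signs with those means gives a random orthogonal
matrix $O$ with $\E O=T/\rho$. If $T$ is symmetric we use its eigenvalues instead, so that $O$ is symmetric.

Let the row vector $u$ be uniform on the unit sphere and independent of $O$. Partition the sphere into $N_0$ cells
$\Omega_i$ of equal measure and diameter at most $\delta$, which is possible for every $\delta>0$ \cite{Leopardi}.
The matrix $U_0$ with rows $\E[u\mid u\in\Omega_i]$ has $\1^TU_0=0$ and $nU_0^TU_0/N_0=I+\mathcal O(\delta)$.
Put $U=U_0(nU_0^TU_0/N_0)^{-1/2}$. Row $i$ of $U$ is within $\mathcal O(\delta)$ of every point of $\Omega_i$.
The implied constants here depend only on $n$.

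The matrix $H_{ij}=N_0\Pr(u\in\Omega_i,\ uO\in\Omega_j)$ is doubly stochastic, and it is symmetric if $O$ is.
The matrix $E=\rho HU-UT$ has rows of norm $\mathcal O(\delta)$, and $\1^TE=0$. With $U^+=(n/N_0)U^T$ and
$J_0=\1\1^T/N_0$, define
\[
B=\rho H+(1-\rho)J_0-EU^+-(EU^+)^T(I-UU^+).
\]
Then $BU=UT$. The last two terms have zero row and column sums, and their entries are $\mathcal O(\delta/N_0)$.
So for small $\delta$, $B$ is doubly stochastic with entries at least $(1-\rho)/(2N_0)$. If $T$ is symmetric, then so
is $E^TU=\rho U^THU-(N_0/n)T$, and hence so is $B$. Take $L(S)=K(I-B)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
\emph{Step 1: reduction to growing solutions.}
Let $b^i=0$ and let the noise be nondegenerate. Then $\Ec_k\ge c_0\beta_{k-1}^2$, which settles all claims for
bounded $k$. Let $\Phi(k,t)$ map $Z_t$ to $Y_k$ in the noise-free recursion. The contributions of the noise at
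different times are orthogonal, so
\begin{equation}\label{seed}
N\Ec_k\ge c\,t^{-2}\|\Phi(k,t)\|^2\qquad(2\le t\le k).
\end{equation}

For the average, use Lemma~\ref{lem:mean} with $\mu'$ slightly above $\mu$, so that $v^TQ_0v<0$ for some $v$.
Scale $P_0$ up until $\Mc_k\le0$ implies $\gamma_k\|Gx_k\|\le\|u_k\|/2$. The noise-free centralized recursion,
started from $(0,v)$ at time $t\ge k_0$, has $\Mc_k\le-c(t/k)^{q+\varepsilon}$. Hence it has
$\|y_k\|^2\ge c(t/k)^{q+\varepsilon}$. The covariance of $\bar\zeta_t$ is at least $c_0(1+\Ec_t)I/N$. Therefore
\begin{equation}\label{memory}
\Ec_k\ge\E\|\bar y_k\|^2\ge\frac cN\sum_{t=k_0}^{k-1}\frac{1+\Ec_t}{t^2}\Big(\frac tk\Big)^{q+\varepsilon}.
\end{equation}
The terms with $t\ge k/2$ give $\Ec_k\ge c/(Nk)$ on every network. This also settles (ii) for bounded $\tau$.
By \eqref{memory}, it now suffices for (ii) to take $K=\min\{k,\lfloor\tau\rfloor\}$, assume that $K$ is large, and find a network with
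\begin{equation}\label{goal}
\Ec_t\ge cK^{\tilde p-\varepsilon}\quad\text{for all }K/2\le t\le K .
\end{equation}

In cases (a) and (b) we construct \emph{blocks}, meaning nonnegative matrices with row and column sums $1-1/\tau$
and diagonal entries at least $\eta$. To form a weight matrix, place as many disjoint copies of a block as
fit on $N$ nodes, put $1-1/\tau$ on the rest of the diagonal, and add $J/\tau$. The result is doubly stochastic
and within $1-1/\tau$ of $J$ in spectral norm. On states with zero column sums, $J$ acts as zero and the copies evolve separately.
Each copy thus contributes its own growing solution to the Frobenius norm in \eqref{seed}.

\emph{Step 2: case (a).}
Take Lemma~\ref{lem:alg}(a) with $r=0$ and $\lambda>0$ close to $\nu$. We first arrange that $X$ and $Y$
have full column rank. Let $\Rc_1,\Rc_2$ be their row spaces, let $e=(X^Tw_1,Y^Tw_2)\in\Rc_1\oplus\Rc_2$, and fix
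$M>\|A_{0,\lambda}\|_2$. Append the row $h((A_{0,\lambda}+M)^{-1}e)^T$ to $[X\ Y]$, and replace $S_l$ by
$\left[\begin{smallmatrix}S_l&0\\-hw_l^T&M\end{smallmatrix}\right]$. For small $h>0$ this preserves \eqref{eig} and
$\sym S_l\succ0$. Repeat as long as $\Rc_1\oplus\Rc_2$ can be enlarged. The final space is invariant under
$(A_{0,\lambda}+M)^{-1}$, and hence under $A$. We restrict $A$ to it, using orthonormal bases of $\Rc_1$ and $\Rc_2$.
(If $\Rc_1=\{0\}$, the fast equation below is empty and we take $S_{1,k}=I$.)

We remove the skew parts of $S_1,S_2$ by adding small rotating components. For orthogonal matrices $O_{l,k}$ and
a small $h>0$, put
\[
\tilde X_k=\begin{bmatrix}X\\hO_{1,k}\\0\end{bmatrix},\qquad
\tilde Y_k=\begin{bmatrix}Y\\0\\hO_{2,k}\end{bmatrix},\qquad
\rho_k=1+\lambda\beta_k-\frac1\tau,\qquad g_k=\prod_{t=k_0}^{k-1}\rho_t .
\]
We want $g_k[\tilde X_k\ \tilde Y_k]$ to solve the noise-free recursion with the matrices
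$1-1/\tau-\alpha_kS_{1,k}$ and $1-1/\tau-\beta_kS_{2,k}$ in place of $W_k$ and $V_k$. This means that
$S_{1,k}\tilde X_k=E_{1,k}$ and $S_{2,k}\tilde Y_k=E_{2,k}$, where
\begin{align*}
E_{1,k}&=-\tilde X_kA_{11}^T-\tilde Y_kA_{12}^T-\lambda\gamma_k\tilde X_k-\rho_k(\tilde X_{k+1}-\tilde X_k)/\alpha_k,\\
E_{2,k}&=-\tilde X_kA_{21}^T-\tilde Y_kA_{22}^T-\lambda\tilde Y_k-\rho_k(\tilde Y_{k+1}-\tilde Y_k)/\beta_k .
\end{align*}
Fix $h$ so small that $H_1=X^TS_1X-h^2A_{11}^T$ and $H_2=Y^TS_2Y-h^2(A_{22}+\lambda)^T$ have $\sym H_l\succ0$. By \eqref{eig},
\begin{align*}
\tilde X_k^TE_{1,k}&=H_1-\lambda\gamma_k\tilde X_k^T\tilde X_k-\rho_kh^2(O_{1,k}^TO_{1,k+1}-I)/\alpha_k,\\
\tilde Y_k^TE_{2,k}&=H_2-\rho_kh^2(O_{2,k}^TO_{2,k+1}-I)/\beta_k .
\end{align*}
For a small skew matrix $\Theta$, the matrix $\Theta+(I+\Theta^2)^{1/2}$ is orthogonal. Starting from $O_{l,k_0}=I$, let
$O_{l,k}^TO_{l,k+1}$ be this matrix, with
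\[
\Theta=\frac{\alpha_k(H_1-H_1^T)}{2\rho_kh^2}\ \text{ for }l=1,\qquad
\Theta=\frac{\beta_k(H_2-H_2^T)}{2\rho_kh^2}\ \text{ for }l=2 .
\]
Then the $E_{l,k}$ are bounded. The products $\tilde X_k^TE_{1,k}$ and $\tilde Y_k^TE_{2,k}$ are symmetric, and they tend to
$\sym H_1$ and $\sym H_2$ uniformly in $\tau$. Define
\[
S_{1,k}=E_{1,k}(\tilde X_k^TE_{1,k})^{-1}E_{1,k}^T+I-\tilde X_k(\tilde X_k^T\tilde X_k)^{-1}\tilde X_k^T,
\]
and define $S_{2,k}$ in the same way. These matrices are symmetric, are positive semidefinite, and solve the required equations.
A null vector of $S_{1,k}$ has the form $\tilde X_kw$ with $E_{1,k}^T\tilde X_kw=0$, so it is zero. The same holds for $S_{2,k}$.
By compactness, $cI\preceq S_{l,k}\preceq CI$ for all $k\ge k_0$ and $\tau\ge2$.

Apply Lemma~\ref{lem:emb} to this set of symmetric matrices. After increasing $k_0$, the matrices
$1-1/\tau-\alpha_kL(S_{1,k})$ and $1-1/\tau-\beta_kL(S_{2,k})$ are symmetric blocks. Before time $k_0$ we use the block $(1-1/\tau)I$.
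Each of the $\lfloor N/N_0\rfloor$ copies carries the solution $g_kU[\tilde X_k\ \tilde Y_k]$, and
$g_k\ge ck^{\lambda\beta_0}$ for $k\le\tau$. Now \eqref{seed} with $t=k_0$ gives \eqref{goal}.

\emph{Step 3: case (b).}
We encode time in the graph, as in Howland's method \cite{Howland}. Take Lemma~\ref{lem:alg}(a) with $r=0$ and $\lambda>0$.
Put $L_l=L(S_l)$, and write $Z_\circ=U[X\ Y]$, which satisfies \eqref{eig} with $L_l$ in place of $S_l$.
Given a small $\delta>0$, we may choose $\lambda$ and $\lambda'>\max\{\lambda,\nu\}$ with $2\beta_0(\lambda'-\lambda)<\delta$.
Let $t_0=\lceil K^\delta\rceil$, and put
\[
G_1(t)=\alpha_tL_1-\lambda\beta_t(I-J_0),\qquad G_2(t)=\beta_tL_2 .
\]
Arrange $KN_0$ nodes in layers $j=0,\dots,K-1$, and let $\Pi$ move layer $j$ to layer $j+1$ cyclically. For large $K$, the fixed matrices
\[
\Big(\frac12-\frac1\tau\Big)\Pi+\frac12\bigoplus_{j=0}^{K-1}\big(I-2G_l(t_0+2j)\big),\qquad l=1,2,
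\]
are blocks. Start at time $t_0$ with $Z_\circ$ in layer $0$ and zero elsewhere.

By linearity, layer $j$ of the solution at time $t\le K$ equals $\E[Z'_t\,1_{\{j_t=j\}}]$ for the following process.
It starts from $(j_{t_0},Z'_{t_0})=(0,Z_\circ)$ and tosses a fair coin at each step. On heads, $j_t$ increases by one and $Z'_t$ is
multiplied by $1-2/\tau$. On tails, $Z'_t$ takes one noise-free step with step sizes $2\alpha_t,2\beta_t$ and weights
$I-2G_l(\vartheta_t)$, where $\vartheta_t=t_0+2j_t$.

Let $g_{t_0}=1$, and multiply $g_t$ by $1-2/\tau$ on heads and by $1+2\lambda\beta_t$ on tails. For $t\le\tau$,
\[
\E g_t\ge c(t/t_0)^{\lambda\beta_0},\qquad\E g_t^4\le C(t/t_0)^{4\lambda\beta_0}.
\]
Put $\chi_t=|t/\vartheta_t-1|$. Since $\vartheta_t-t$ is a sum of $t-t_0$ independent signs, we have
$\E(\vartheta_t-t)^4\le3t^2$ and $\Pr(\vartheta_t<t/2)\le e^{-t/8}$. Together with $\chi_t\le t$, this gives $\E\chi_t^4\le C/t^2$.

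On heads, the residual $Z'_t-g_tZ_\circ$ is multiplied by $1-2/\tau$. On tails, by \eqref{eig}, it follows the recursion of
Lemma~\ref{lem:dis} with
\[
F_1=g_t\frac{(\alpha_{\vartheta_t}-\alpha_t)L_1X_\circ-\lambda(\beta_{\vartheta_t}-\beta_t)X_\circ}{\alpha_t},\qquad
F_2=g_t\frac{\beta_{\vartheta_t}-\beta_t}{\beta_t}L_2Y_\circ ,
\]
so $\|F\|\le Cg_t\chi_t$. Let $v_t=\E\,\Uc_{\gamma_t}(Z'_t-g_tZ_\circ)$. That lemma, with $r=s=0$ and $\lambda'$, and the
Cauchy--Schwarz inequality give
\[
v_{t+1}\le(1+2\lambda'\beta_t)v_t+Ct^{-2}(t/t_0)^{2\lambda\beta_0},\qquad v_{t_0}=0 .
\]
Hence $v_t\le Ct_0^{-1}(t/t_0)^{2\lambda'\beta_0}$, which is $o((\E g_t)^2)$ uniformly in $t\le K$.
The sum of the slow states of the $K$ layers is $\E Y'_t$, and so it has norm at least $c(t/t_0)^{\lambda\beta_0}$.
The slow state of one copy therefore has squared norm at least $c(t/t_0)^{2\lambda\beta_0}/K$. There are
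$\lfloor N/(KN_0)\rfloor\ge1$ copies. Thus \eqref{seed} gives
$\Ec_t\ge c\,t_0^{-2}K^{-2}(K/t_0)^{2\lambda\beta_0}$ for $K/2\le t\le K$. For small $\delta$ this is \eqref{goal}.

\emph{Step 4: case (c).}
Let $\rho=1-1/\tau$; since $K$ is large, $\rho\ge3/4$. Each of the $N-1$ modes orthogonal to $\1$ obeys
\[
x^+=(\tfrac12-\alpha_kA_{11})x-\alpha_kA_{12}y,\qquad y^+=(\rho-\beta_kA_{22})y-\beta_kA_{21}x .
\]
Take $\lambda>0$ slightly below $\tilde p/(2\beta_0)$. There is a symmetric $Q$ that has a negative eigenvalue and satisfies
$\sym(Q(A_{22}+\lambda))\succ0$. For $k\ge k_0$,
\[
(y^+)^TQy^+\le(\rho^2+2\rho\lambda\beta_k)y^TQy-c\beta_k\|y\|^2+C\beta_k\|x\|^2,\qquad
\|x^+\|^2\le\tfrac13\|x\|^2+C\alpha_k^2\|y\|^2 .
\]
Since $\alpha_k^2=o(\beta_k)$, the form $y^TQy+\|x\|^2$ after one step is at most $\rho^2+2\rho\lambda\beta_k$ times its
previous value. Starting from a negative value gives $\|y_k\|^2\ge ck^{2\lambda\beta_0}$ for $k\le\tau$.
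Then \eqref{seed} gives \eqref{goal}.

\emph{Step 5: part (i).}
Step~1 gives the term $1/(Nk)$, so it suffices to find an instance for the other term when $k$ is large.
Use no noise, $b^i_1=0$, and $b^i_2=\pm Re$ for a unit vector $e$. Use each sign equally often, with one zero if $N$ is odd.
Let $\ell=\lceil\delta\min\{k,\tau\}\rceil$. Take $W_t=V_t=(I+J)/2$, except that $V_t=I-(I-J)/\tau$ for $t\ge k-\ell$.
The nonzero node states are $\pm(x_t,y_t)$. They are $\mathcal O(\beta_t)$ up to time $k-\ell$, and $\mathcal O(\delta+1/k)$ from then until time $k$.
For small $\delta$, each step $t\ge k/2$ therefore multiplies $e^Ty_t$ by $1/2$ or $1-1/\tau$ and then adds at least $R\beta_t/2$.
The last $\ell$ additions are discounted by a factor of at least $1/4$. So $e^Ty_k\ge c\ell/k-C2^{-k/4}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
For the lower bounds, take $S_1,S_2,\lambda$ from Lemma~\ref{lem:alg}, using (a) for $\varrho$ and (b) for $\varrho_{\rm s}$.
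On $N_0$ nodes put
\[
W=I-\alpha\big(L(S_1)+r(I-J)\big),\qquad V=I-\beta\big(L(S_2)+s(I-J)\big).
\]
For small step sizes, $W-r\alpha J$ and $V-s\beta J$ are nonnegative, so these weights are admissible. They preserve the range of $U$.
The number $1+\beta(\lambda'-s)$ is an eigenvalue of the recursion if \eqref{eig} has a nonzero solution with $(r,\lambda)$
replaced by $(r+\gamma(\lambda'-s),\lambda')$. As $\gamma\to0$, the determinant of this system tends to a polynomial in $\lambda'$.
That polynomial vanishes at $\lambda$ and, by the pairing argument in Lemma~\ref{lem:alg}, not at any real $\lambda'>\nu(r)$.
Hurwitz's theorem gives roots $\lambda'\to\lambda$. This proves both lower bounds.

Lemma~\ref{lem:dis} gives $\varrho^2\le1+2(\lambda-s)\beta$ for every $\lambda>\nu(r)$ and small $\alpha,\gamma$. This is the upper bound for $\varrho$.

For $\varrho_{\rm s}$, suppose that along a sequence of step sizes and symmetric networks there are eigenvalues with
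$|1+\beta\kappa|\ge1+(\nu_{\rm s}(r)-s+\varepsilon)\beta$. Let $Z=[X\ Y]$ be a unit eigenvector. Lemma~\ref{lem:dis}, applied to its real
and imaginary parts, gives $(1-C\beta)\Uc_\gamma(Z)\le(1+C\beta)\Uc_\gamma(Z)-c\beta$. So $\|Y\|\ge c$ for small $\gamma$.
Pairing the slow equation with $Y$ shows that $1+\beta\kappa$ is within $C\beta$ of the interval $[2\eta-1,1]$.
Its modulus is at least $1-C\beta$, so $\kappa$ is bounded. The eigenvalue equations give
\begin{align*}
X^*\big(\tfrac{I-W}\alpha-r\big)X&=-X^*\big(X(A_{11}+r+\gamma\kappa)^T+YA_{12}^T\big),\\
Y^*\big(\tfrac{I-V}\beta-s\big)Y&=-Y^*\big(XA_{21}^T+Y(A_{22}+s+\kappa)^T\big).
\end{align*}
The left sides are Hermitian positive semidefinite. Pass to a subsequence along which $\kappa$ and $\Sigma=(Z^*Z)^T$ converge.
The limits satisfy the condition in \eqref{nus} with $\lambda=s+\kappa$, and $\re\lambda\ge\nu_{\rm s}(r)+\varepsilon$.
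This is a contradiction.
\end{proof}

\begin{remark}
The two indices can have opposite signs. Take
\[
A_{11}=\begin{bmatrix}1&0\\-1&1\end{bmatrix},\quad A_{12}=\begin{bmatrix}1\\0\end{bmatrix},\quad
A_{21}=\begin{bmatrix}0&-1\end{bmatrix},\quad A_{22}=\tfrac1{16},
\]
so that $\Delta(\omega)=\frac1{16}+(1+\omega)^{-2}$. Then \eqref{test} at $\omega=i\sqrt3$ gives $\nu\ge1/16$.
On the other hand, \eqref{eig} with $r=0$ reduces to $(S_2+\frac1{16}+(I+S_1)^{-2}+\lambda)Y=0$. By Lemma~\ref{lem:alg}(b),
$\nu_{\rm s}(0)\le-1/16$. For small constant $\alpha$ and $\beta/\alpha$, this system is stable on all fixed undirected pairs of graphs,
although it has no block-diagonal Lyapunov matrix. Directed graphs destabilize it, and time-varying undirected graphs
make it overshoot under \eqref{steps}.
\end{remark}

\section{Concluding Remarks}
The centralized method depends on $\Delta(0)$, whereas the method on two graphs depends on the whole function
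$\Delta(\cdot)$. Its shortage of passivity determines the worst-case overshoot, the transient time, and the
spectral gap that the slow graph needs. For fixed graphs and the step sizes \eqref{steps}, we have located the overshoot
exponent only within $[p-2,p]$, and its value for fixed undirected graphs is also open. Node-dependent matrices,
nonlinear updates, and Markovian noise are not covered here.

\end{document}
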